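# Bounding all moments of the generalization gap with information in a subset of predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional conditional mutual information ($f$-CMI) bounds the expected generalization gap of a black-box learner through its predictions on any number $m$ of example pairs. The companion bound on the squared gap uses all $n$ pairs, since for smaller $m$ it carries an additive term of order $1/m$. We remove this term by measuring the information $I_m$ that predictions on $m$ pairs have about their own train/test split once the remaining split is known. For every $m$, the gap averaged over the learner's randomness has second moment $O(I_m/m+1/n)$, which is optimal. We also bound all higher moments, obtaining PAC-Bayes bounds with logarithmic dependence on the confidence. The case $m=n$ recovers the $f$-CMI bound up to a constant. The case $m=1$ answers a question of Harutyunyan et al. (2021). Intermediate values of $m$ can be polynomially better than both.

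## 1 Introduction

The weights of a large model can retain much of the training set without harming its test performance. This motivates generalization bounds that look only at predictions. The $f$-CMI theorem (Harutyunyan et al., 2021; Harutyunyan, 2023, Theorem 4.3.1) is a bound of this kind. Its first part controls the expected gap using predictions on a subset of any size. Its second part controls the squared gap, and hence tail probabilities, but uses predictions on the entire sample.

Small subsets are attractive because many predictions together can reveal the training set even when a few of them reveal almost nothing. However, the known extensions of the second part to small subsets lose a great deal. A direct extension pays an additive $1/m$. Bounds based on two pairs depend on the square root of the information. For a single pair, a parity construction excludes any useful bound (Harutyunyan et al., 2022; Harutyunyan, 2023, Chapter 5).

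We show that these losses can be avoided by conditioning on the train/test split outside the subset.

### 1.1 Preliminaries

We work in the setting of Steinke and Zakynthinou (2020), with all spaces standard Borel. The array $\tilde Z\in\mathcal Z^{n\times2}$ has i.i.d. entries. An independent uniform vector of *selectors* $J\in\{0,1\}^n$ determines the training set $S=(\tilde Z_{i,J_i})_{i=1}^n$.

A learner returns the prediction $f(S,x,R)$ at an input $x$, where $R$ is an independent seed. We also allow fresh independent noise at each query, and average the risks over this noise. Let $\tilde F$ be the $n\times2$ table of predictions on $\tilde Z$, and $\tilde F_u$ its rows in $u\subseteq[n]$. The loss $\ell$ takes values in $[0,1]$.

We write $\mathrm{gen}$ for population risk minus empirical risk, and
$$G=\mathbb E[\mathrm{gen}\mid S]$$
for the gap studied in PAC-Bayes theory. The two coincide for deterministic learners. Throughout, $\|\cdot\|_p$ is the $L_p$ norm over all randomness, and $c,C$ are positive absolute constants that may change between occurrences.

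Theorems 4.3.1 and 4.3.5 of Harutyunyan (2023) give, respectively,
$$\mathbb E\,\mathrm{gen}^2\le\frac8n\Big(I(\tilde F;J\mid\tilde Z)+2\Big),\tag{1}$$
$$\mathbb E\,\mathrm{gen}^2\le\frac8n\Big(\sum_{i=1}^nI(\tilde F;J_i\mid J_{-i},\tilde Z)+2\Big).\tag{2}$$
Both use the whole table $\tilde F$. Harutyunyan et al. (2021) asked whether (2) remains true with the single row $\tilde F_i$ in the $i$-th term.

### 1.2 Our contributions

In Section 2 we extend (1) to every subset size and every moment. This is our main result. In Section 3 we settle the question about (2). The answer is yes for $G$, with smaller constants, and no for a single draw of a general randomized learner. In Section 4 we separate the new bounds from the earlier ones, prove lower bounds, and show that the conditioning is needed. All proofs are in Appendix A.

## 2 Moment bounds with subsets of any size

For $u\subseteq[n]$, let $A_u$ denote averaging over $J_u$ with everything else fixed.

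**Definition 2.1.** Let $P_u$ be the law of $\tilde F_u$ given $(\tilde Z,J)$. The *unique information* of the rows $u$ is the random variable
$$\kappa_u=\mathrm{KL}(P_u\,\|\,A_uP_u).$$
For an independent uniformly random subset $U$ of size $m$, define
$$I_m=\mathbb E\kappa_U=I(\tilde F_U;J_U\mid J_{-U},\tilde Z,U),\qquad h_{m,p}=\|\sqrt{\kappa_U}\|_p .$$

These quantities involve only $2m$ predictions. They are finite for deterministic learners too, as $\kappa_u\le |u|\log2$. Note that $h_{m,2}^2=I_m$ and that $I_n$ is the $f$-CMI in (1).

**Theorem 2.2.** For every learner and data distribution, every $m\in[n]$, and every $p\ge2$,
$$\boxed{\;\|G\|_p\le C\left(\frac{\min\{\,p\,h_{m,p},\ h_{m,p}+\sqrt p\,\}}{\sqrt m}+\sqrt{\frac pn}\right).}\tag{3}$$

The second entry of the minimum follows from the usual change of measure, and it stays at $\sqrt{p/m}$ even when the information is zero. The first entry is new. It keeps the factor $1/\sqrt m$ on the information, while the additive term is that of the full sample.

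**Corollary 2.3.** For every $m\in[n]$,
$$\mathbb EG^2\le C\Big(\frac{I_m}m+\frac1n\Big).\tag{4}$$
Furthermore, with $\sigma^2=\mathbb E\operatorname{Var}(\mathrm{gen}\mid S)$ denoting the variance due to the seed,
$$\mathbb E\,\mathrm{gen}^2\le C\Big(\frac{I_m}m+\frac1n+\min\Big\{\sigma^2,\frac1m\Big\}\Big).\tag{5}$$

At $m=n$, inequality (5) is (1) up to the constant, for all learners. Thus the best choice of $m$ is never worse than (1) by more than a constant factor.

**Corollary 2.4.** Let $0<\delta\le e^{-2}$ and $p=\log(1/\delta)$. With probability at least $1-\delta$ over $S$,
$$|G|\le C\left(\frac{h_{m,p}}{\sqrt m}\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}\right).$$
In particular, if $\kappa_U\le Cm/n$ almost surely for some $m$, then $|G|=O(\log(1/\delta)/\sqrt n)$ with this probability.

**Remark 2.5.** One can apply Theorem 2.2 to each fixed seed and then integrate. Hence (3), (4) and Corollary 2.4 also hold for $\mathrm{gen}$ when $\kappa_u$ is computed conditionally on $R$. Taking the loss itself as the prediction gives the evaluated CMI versions.

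The proof has three ingredients. First, predictions on a subset that barely depend on its own selectors also barely depend on the selectors of a disjoint subset (Lemma A.1). Second, a moment inequality converts this insensitivity into concentration, with a gain of $1/\sqrt m$ (Lemma A.2). Third, the same inequality shows that the exponential moments arising in the change of measure concentrate when averaged over subsets. This last step keeps (4) free of logarithmic factors.

## 3 The case of $m=1$

For one row and the second moment, a direct argument gives explicit constants.

**Theorem 3.1.** For every learner and data distribution,
$$\mathbb EG^2\le\frac6n\sum_{i=1}^nI(\tilde F_i;J_i\mid J_{-i},\tilde Z)+\frac3{4n}.$$

For deterministic learners this strengthens (2) in the information term and in both constants. For a single draw of a randomized learner, replacing $\tilde F$ by $\tilde F_i$ in (2) is invalid, by Proposition 4.3(b) below.

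Theorem 3.1 is consistent with the impossibility result of Harutyunyan (2023, Theorem 5.3.1), since the sample-wise quantities considered there do not condition on the other selectors.

## 4 Comparison with other bounds and tightness

### 4.1 A separation

**Proposition 4.1.** For every $n\ge2$ and $m\in[n]$, there is a learning problem with
$$\frac{I_m}m\le\frac4n,\qquad \mathbb EG\ge\frac1{16\sqrt n},$$
while
$$I_1\ge\frac{cm}n,\qquad I(\tilde F;J_i\mid\tilde Z)\ge\frac cm\quad\text{for all }i.$$
These information terms do not change if predictions are replaced by losses or if the seed is revealed.

Here (4) and Remark 2.5 give the exact order $\mathbb E\,\mathrm{gen}^2=\Theta(1/n)$. The other bounds behave as follows.

- The bounds (1) and (2) are $\Omega(1/m)$, since their information terms are at least $\sum_iI(\tilde F;J_i\mid\tilde Z)$.
- The pairwise bounds of Harutyunyan (2023, Theorem 5.5.3) are $\Omega(n^{-1/2})$. By data processing and the sample-wise bounds on the mean, they are never below $|\mathbb EG|$.
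- The bound of Theorem 3.1 is $\Omega(m/n)$.

Thus for $m=1$ the bounds (1) and (2) do not tend to zero. For $m=\lceil\sqrt n\rceil$, every bound in this list is too large by a factor $\Omega(\sqrt n)$.

### 4.2 Lower bounds

**Proposition 4.2.** For all $m\in[n]$, $p\ge2$ and $\eta\ge0$, there is a learning problem with $h_{m,p}\le\eta$ and
$$\|G\|_p\ge c\min\Big\{1,\ \frac{\eta}{\sqrt m}+\sqrt{\frac pn}\Big\}.$$
For $m=1$, the right-hand side can be replaced by $c\min\{1,\ p\eta+\sqrt{p/n}\}$.

Together with $|G|\le1$, Theorem 2.2 is therefore optimal in $n$, $m$ and the information for each fixed $p$. At $m=1$ it is optimal in $p$ as well.

### 4.3 A counterexample

Our last result adapts the parity idea of Harutyunyan et al. (2022).

**Proposition 4.3.** Let $m\in[n]$ and $\theta>0$ satisfy $2m\theta^2\le1$.

(a) There is a learning problem with $|G|=\theta$ almost surely and the following property. If $u,w\subseteq[n]$ are disjoint, $|u|=m$, and $t$ indices lie in neither set, then
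$$\frac1mI(\tilde F_u;J_u\mid J_w,\tilde Z)\le\theta^2\big(4m\theta^2+2^{1-t}\big).$$

(b) There is a learning problem with $|\mathrm{gen}|=\theta$ almost surely and $I_m/m\le4m\theta^4$.

Suppose $m=o(n)$, and take $1/n\ll\theta^2\ll1/m$. By (a), inequality (4) fails if any growing number of selectors is left out of the conditioning. By (b), the last term of (5) cannot be dropped.

## 5 Related work

Information bounds based on individual examples and random subsets were developed by Bu et al. (2020) and Haghifam et al. (2020), among others. Following the $f$-CMI theorem, Hellström and Durisi (2022), Wang and Mao (2023) and Lu et al. (2026) obtained tighter subset-wise bounds on the expected gap. Our results concern higher moments and do not improve those bounds on the mean. The tail bounds of Hellström and Durisi (2020) measure information about the entire split. Our proof treats one column of losses at a time, as Wang and Mao (2023) do. Conditioning on the remaining data comes from the erasure information bounds of Raginsky et al. (2016).

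The case $m=1$ is close to algorithmic stability. Feldman and Vondrák (2018) bounded the second moment by $O(\gamma^2+1/n)$ under $\gamma$-uniform stability. Bousquet et al. (2020) bounded all moments with an extra factor $\log n$, and Yuan and Li (2023) extended this to $L_p$ stability. Nguyen-Cung and Nguyen (2026a) removed the logarithm for uniform stability. Matching lower bounds are due to Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b). At subset size one, Lemma A.2 is an inequality of this type. Simply treating each block of $m$ pairs as one example in such an inequality loses a factor $\sqrt m$ in both terms of (3).

Two further ideas are borrowed. Lemma A.1 is a subset version of the device of inserting the test point into the training set, used by Bousquet and Elisseeff (2002). The weak-type estimate in Lemma A.2 follows the obstacle method that Ouyang et al. (2026) used for Riesz transforms. On a graph, the underlying decomposition is known as the divisible sandpile.

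## 6 Conclusion

Once the rest of the split is known, predictions on a subset of any size control all moments of the PAC-Bayes gap, with the additive term of the full sample. Two questions remain. We have not determined the best dependence on $p$ for intermediate $m$. We have also not optimized the constant in Theorem 2.2, so Theorem 3.1 is the form suited to numerical use.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*, 2020.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- M. Haghifam, J. Negrea, A. Khisti, D. Roy and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. *NeurIPS*, 2020.
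- H. Harutyunyan. On information captured by neural networks: connections with memorization and generalization. arXiv:2306.15918, 2023.
- H. Harutyunyan, M. Raginsky, G. Ver Steeg and A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*, 2021.
- H. Harutyunyan, G. Ver Steeg and A. Galstyan. Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915, 2022.
- F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. arXiv:2005.08044, 2020.
- F. Hellström and G. Durisi. A new family of generalization bounds using samplewise evaluated CMI. *NeurIPS*, 2022.
- P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 1993.
- Y. Lu, M. Frey, M. Kuijper and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
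- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026b.
- Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.
- M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu and A. Xu. Information-theoretic analysis of stability and bias of learning algorithms. *ITW*, 2016.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023.
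- X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.

## Appendix A. Proofs

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Donsker–Varadhan inequality $\int\phi\,dP\le\mathrm{KL}(P\|Q)+\log\int e^\phi dQ$. We also use the following result of Rio (2009): martingale differences $d_t$ satisfy
$$\Big\|\sum_td_t\Big\|_p^2\le(p-1)\sum_t\|d_t\|_p^2,\qquad p\ge2.\tag{6}$$

For a vector $\omega$ with independent coordinates, $\omega^v$ denotes $\omega$ with the coordinates in $v$ taken from a fixed independent copy $\omega'$. We write $\nabla_vg=g(\omega)-g(\omega^v)$.

### A.1 Two useful lemmas

Let $\Lambda_u=\Lambda_u(J)$ be the law, given $(\tilde Z,J)$, of the vector of losses on the examples $(\tilde Z_{i,0})_{i\in u}$. For a fixed set $u$, put $h_u=\|\sqrt{\kappa_u}\|_p$.

**Lemma A.1.** If $u$ and $v$ are disjoint sets of equal size, then
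$$\big\|\mathrm{TV}(\Lambda_u(J),\Lambda_u(J^v))\big\|_p\le2\sqrt2\,(h_u+h_v).$$

*Proof.* For any set $w$, swapping the entries of a row and flipping its selector leaves $\kappa_w$ unchanged. So the law of $\kappa_w$ given $J=j$ does not depend on $j$. If fixed selector vectors $j,j'$ agree outside $w$, they share the mixture $A_wP_w$. Two applications of Pinsker's inequality then give
$$\big\|\mathrm{TV}(P_w(j),P_w(j'))\big\|_p\le\sqrt2\,h_w.\tag{7}$$

Fix $j,j'$ agreeing outside $v$, with training sets $s,s'$. Let $z=(\tilde Z_{i,0})_{i\in u}$. For two training sets, let $d(\cdot,\cdot)$ be the $L_p$ norm of the total variation distance between the resulting laws of the losses on $z$.

Obtain $s_1,s_1'$ from $s,s'$ by setting all selectors in $u$ to $1$. By (7), both $d(s,s_1)$ and $d(s',s_1')$ are at most $\sqrt2h_u$. The sets $s_1,s_1'$ agree outside $v$ and use no entry of $z$. Overwriting their positions in $v$ by $z$ therefore yields one common training set $s_2$.

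In the array $\tilde Z$, exchange $z$ with the entries of the rows $v$ that $j$ does not select. The new array is again i.i.d. In it, $z$ lies in the rows $v$, and $s_1,s_2$ correspond to selector vectors that agree outside $v$. Thus (7) gives $d(s_1,s_2)\le\sqrt2h_v$. In the same way, $d(s_1',s_2)\le\sqrt2h_v$.

Apply the triangle inequality along $s,s_1,s_2,s_1',s'$, and average the $p$-th powers over $(j,j')$. ∎

For the next lemma, let $\omega_1,\dots,\omega_k$ be independent and uniform on finite sets, and let $A_v$ average over $\omega_v$. Let $\pi=(i_1,\dots,i_k)$ be a uniformly random ordering of $[k]$, and put $V_t=\{i_1,\dots,i_t\}$.

**Lemma A.2.** Let $g_1,\dots,g_k$ be functions of $\omega$ with $A_ig_i=0$, and define
$$y_t=\mathbb E_\pi\big[A_{V_{t-1}}g_{i_t}\big],\qquad \bar y_m=\frac1m\sum_{t=1}^my_t .$$
Let $K$ be uniform on $[k]$, and let $V$ be an independent uniform subset of size $m\in[k]$. Then, for $p\ge2$,
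$$\|\bar y_m\|_p\le\sqrt{\frac pk}\,\|g_K\|_p+\frac{Cp}{\sqrt m}\,\big\|\mathbf 1\{K\notin V\}\nabla_Vg_K\big\|_p .$$

Note that $\bar y_1=\frac1k\sum_ig_i$. If the $g_i$ also depend on variables independent of $\omega$, the lemma still holds: apply it conditionally and take $L_p$ norms.

*Proof.* For a fixed ordering, the functions $A_{V_{t-1}}g_{i_t}$, read for $t=k,\dots,1$, are martingale differences. By (6) and Minkowski's inequality,
$$\|\bar y_k\|_p\le\sqrt{p/k}\,\|g_K\|_p.$$
It remains to bound $\bar y_m-\bar y_k$.

**A duality formula.** Let $\Pi_B$, $B\subseteq[k]$, be the orthogonal projections of the Hoeffding decomposition. Then $A_v\Pi_B=\mathbf 1\{v\cap B=\emptyset\}\Pi_B$, and $\Pi_Bg_i=0$ unless $i\in B$. The operator $N=\sum_i(\mathrm{Id}-A_i)$ satisfies $N\Pi_B=|B|\Pi_B$. Let $N^{-1}$ be its inverse on centered functions, extended by zero on constants.

The probability that a given $i\in B$ is the first element of $B$ in the ordering and lies in $V_m$ equals $\mathbb P(V\cap B\ne\emptyset)/|B|$. Hence
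$$\bar y_m=\frac1m\sum_i\sum_{B\ni i}\frac{\mathbb P(V\cap B\neq\emptyset)}{|B|}\,\Pi_Bg_i .$$
For $i\in B$ we have $\mathbb P(V\cap B\ne\emptyset)=m/k+\mathbb P(i\notin V,\ V\cap B\ne\emptyset)$. Therefore
$$\bar y_m-\bar y_k=\frac1m\sum_i\mathbb E_V\big[\mathbf 1\{i\notin V\}\,N^{-1}(\mathrm{Id}-A_V)g_i\big].$$

For $i\notin v$, write
$$\nabla_i\nabla_vw=w(\omega)-w(\omega^{\{i\}})-w(\omega^v)+w(\omega^{v\cup\{i\}}).$$
Averaging first over $\omega_i'$ and using $A_ig_i=0$ gives
$$\mathbb E[\nabla_i\nabla_vw\cdot\nabla_vg_i]=2\,\mathbb E[w\,(\mathrm{Id}-A_v)g_i].$$
Define the linear operator
$$T\phi=\frac k{\sqrt m}\mathbf 1\{K\notin V\}\,\nabla_K\nabla_VN^{-1}\phi .$$
Then, for every function $\phi$ of $\omega$,
$$\mathbb E[\phi\,(\bar y_m-\bar y_k)]=\frac1{2\sqrt m}\,\mathbb E[T\phi\cdot\nabla_Vg_K].$$
By Hölder's inequality and duality, it suffices to prove
$$\|T\phi\|_q\le Cp\,\|\phi\|_q,\qquad q=\frac p{p-1}.\tag{8}$$

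**The $L_2$ estimate.** For $i\notin v$,
$$\mathbb E(\nabla_i\nabla_vw)^2=4\|(\mathrm{Id}-A_i)(\mathrm{Id}-A_v)w\|_2^2.$$
Since $\mathbb P(K\in B)=|B|/k$ and $\mathbb P(V\cap B\neq\emptyset)\le m|B|/k$,
$$\|T\phi\|_2^2\le\frac{4k^2}m\sum_{B\ne\emptyset}\frac{|B|}k\cdot\frac{m|B|}k\cdot\frac{\|\Pi_B\phi\|_2^2}{|B|^2}\le4\|\phi\|_2^2.\tag{9}$$

**The weak $L_1$ estimate.** Let $\phi\ge0$ and $\lambda>\mathbb E\phi$. Minimize
$$H(w)=\tfrac12\mathbb E[w\,Nw]+\mathbb E[(\lambda-\phi)w]$$
over $w\ge0$. With $w_0=w-\mathbb Ew$, we have
$$H(w)\ge\tfrac12\|w_0\|_2^2-\|\phi\|_2\|w_0\|_2+(\lambda-\mathbb E\phi)\mathbb Ew.$$
So $H$ is coercive on this finite-dimensional cone, and a minimizer $w$ exists.

Put $\mu=\phi-Nw$ and $\Omega=\{w>0\}$. The first-order conditions say that $\mu\le\lambda$, with equality on $\Omega$. Outside $\Omega$ we have $Nw=-\sum_iA_iw\le0$, so $\mu\ge0$ there too. As $\mathbb E\mu=\mathbb E\phi$, it follows that
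$$\mathbb P(\Omega)\le\mathbb E\phi/\lambda,\qquad\|\mu\|_2^2\le\lambda\,\mathbb E\phi .$$

Now $T\phi=T\mu+TNw$. The term $TNw$ is a multiple of $\nabla_K\nabla_Vw$, which vanishes unless one of four uniformly distributed points lies in $\Omega$. Applying Chebyshev's inequality and (9) to $T\mu$, we obtain
$$\mathbb P(|T\phi|>\lambda)\le4\,\mathbb P(\Omega)+\frac{4\|\mu\|_2^2}{\lambda^2}\le\frac{8\,\mathbb E\phi}\lambda.\tag{10}$$
For $0<\lambda\le\mathbb E\phi$ the final bound is trivial.

**Interpolation.** Split $\phi\ge0$ at height $\lambda$. By (9) and (10),
$$\mathbb P(|T\phi|>2\lambda)\le\frac8\lambda\mathbb E[\phi\mathbf 1\{\phi>\lambda\}]+\frac4{\lambda^2}\mathbb E[\phi^2\mathbf 1\{\phi\le\lambda\}].$$
For $1<q<2$, integration against $2^qq\lambda^{q-1}d\lambda$ gives
$$\|T\phi\|_q^q\le2^qq\Big(\frac8{q-1}+\frac4{2-q}\Big)\|\phi\|_q^q .$$
After separating positive and negative parts, this proves (8) for $q\le3/2$, since $1/(q-1)=p-1$. The range $3/2\le q\le2$ follows from this and (9) by the Riesz–Thorin theorem. ∎

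### A.2 Proof of Theorem 2.2

Write $h=h_{m,p}$ and $\varepsilon_i=(-1)^{J_i}$. Let $l_{i,b}$ be the loss on $\tilde Z_{i,b}$, and put $D_b=\frac1n\sum_i\varepsilon_il_{i,b}$. Then $\mathrm{gen}=\mathbb E[D_1-D_0\mid S,R]$. Swapping the columns and flipping all selectors preserves the joint law and turns $D_0$ into $-D_1$. Consequently,
$$\|\mathrm{gen}\|_2\le2\|D_0\|_2,\qquad\|G\|_p\le2\|\bar D\|_p,\qquad\text{where }\bar D=\mathbb E[D_0\mid\tilde Z,J].$$

For $|u|=m$ and $l\in[0,1]^u$, define
$$\xi_u(l)=\frac1{\sqrt m}\sum_{i\in u}\varepsilon_il_i,\qquad\bar\Lambda_u=A_u\Lambda_u.$$
Then $\sqrt m\,\bar D=\mathbb E_U\int\xi_U\,d\Lambda_U$. By data processing, $\mathrm{KL}(\Lambda_u\|\bar\Lambda_u)\le\kappa_u$. For fixed $l$, the variable $\xi_u(l)$ is centered and $1$-subgaussian, so
$$A_u\,e^{\xi_u(l)^2/4}\le\sqrt2.\tag{11}$$

**The standard estimate.** By the Donsker–Varadhan inequality,
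$$\int\xi_u^2\,d\Lambda_u\le4\kappa_u+4\log\int e^{\xi_u^2/4}d\bar\Lambda_u .$$
The logarithm is nonnegative. Its exponential has mean at most $\sqrt2$, by (11) and because $\bar\Lambda_u$ does not depend on $J_u$. Its $L_{p/2}$ norm is therefore at most $Cp$. Jensen's inequality now yields
$$\|G\|_p\le\frac{C(h+\sqrt p)}{\sqrt m},\qquad\mathbb E\,\mathrm{gen}^2\le\frac{C(I_m+1)}m.\tag{12}$$
This proves the second entry of the minimum in (3), and the whole theorem when $m>n/2$.

Assume from now on that $m\le n/2$. Write $\bar D=y+e$, where
$$y=\frac1{\sqrt m}\mathbb E_U\int\xi_U\,d\bar\Lambda_U,\qquad e=\frac1{\sqrt m}\mathbb E_U\int\xi_U\,d(\Lambda_U-\bar\Lambda_U).$$
For a uniformly random pair $(U,V)$ of disjoint $m$-sets, Lemma A.1 gives
$$\big\|\mathrm{TV}(\Lambda_U(J),\Lambda_U(J^V))\big\|_p\le4\sqrt2\,h.\tag{13}$$

**Bounding $y$.** Let $L_i=\mathbb E[l_{i,0}\mid\tilde Z,J]$. We use Lemma A.2 with $k=n$, $\omega=J$ and $g_i=\varepsilon_iA_iL_i$. With these choices,
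$$y_t=\mathbb E_\pi\Big[\frac1t\sum_{i\in V_t}\varepsilon_iA_{V_t}L_i\Big],\qquad y=y_m .$$

We have $|g_i|\le1$. For $i\notin v$, also $\nabla_vg_i=\varepsilon_iA_i\nabla_vL_i$. Moreover, $|\nabla_vL_i|\le\mathrm{TV}(\Lambda_u(J),\Lambda_u(J^v))$ whenever $i\in u$. Conditionally on $K\notin V$, the pair $(K,V)$ can be generated by drawing disjoint sets $(U,V)$ and then a uniform $K\in U$. So Lemma A.2 and (13) give
$$\|\bar y_m\|_p\le\sqrt{p/n}+Cph/\sqrt m .$$

Next we compare $\bar y_m$ with $y_m$. For $t\le m$, the set $V_t$ is a uniform $t$-subset of $V_m$, so
$$y_t-y_m=\mathbb E_\pi\Big[\frac1t\sum_{i\in V_t}\varepsilon_i\,A_{V_t}(L_i-A_{V_m}L_i)\Big].$$
Fix $\pi$. The coefficients of the signs do not depend on $J_{V_t}$, and by Pinsker's inequality each has $L_p$ norm at most $h_{V_m}$. Inequality (6) and averaging over $\pi$ give $\|y_t-y_m\|_p\le h\sqrt{p/t}$. Since $\sum_{t\le m}t^{-1/2}\le2\sqrt m$, we conclude that
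$$\|y\|_p\le\sqrt{p/n}+Cph/\sqrt m.\tag{14}$$

**Concentration of the exponential moments.** Define
$$\Phi_u=\int e^{\xi_u^2/(4p)}d\bar\Lambda_u,\qquad\Psi=\mathbb E_U[\Phi_U-A_U\Phi_U].$$
By (11), for each fixed $l$ the integrand has $L_p$ norm at most $2$ with respect to $J_u$. Hence $\|\Phi_u\|_p\le2$ and $A_u\Phi_u\le2$. In particular, $\mathbb E_U\Phi_U\le2+|\Psi|$.

If $v$ is disjoint from $u$, then
$$\nabla_v\Phi_u=\int e^{\xi_u^2/(4p)}\,d(\nabla_v\bar\Lambda_u).$$
The signed measure here does not depend on $J_u$, and its absolute value has mass at most $2A_u\mathrm{TV}(\Lambda_u(J),\Lambda_u(J^v))$. Minkowski's integral inequality with respect to $J_u$, followed by (13), gives $\|\nabla_V\Phi_U\|_p\le Ch$ for a random disjoint pair. The same holds for $\Phi_U-A_U\Phi_U$.

Let $k=\lfloor n/m\rfloor$, and draw disjoint $m$-sets $u_1,\dots,u_k$ uniformly. Then $\Psi$ is the average over this draw of
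$$\frac1k\sum_{b=1}^k(\Phi_{u_b}-A_{u_b}\Phi_{u_b}).$$
Condition on the sets, on $\tilde Z$ and on the leftover selectors. Apply Lemma A.2 to the $k$ coordinates $\omega_b=J_{u_b}$, with subset size one. As $k\ge n/(2m)$, we get
$$\|\Psi\|_p\le C\big(\sqrt{pm/n}+ph\big).\tag{15}$$

**Bounding $e$.** The squared Hellinger distance $\int(\sqrt{d\Lambda_u}-\sqrt{d\bar\Lambda_u})^2$ is at most $\min\{2,\kappa_u\}$. By the Cauchy–Schwarz inequality,
$$\Big(\int\xi_u\,d(\Lambda_u-\bar\Lambda_u)\Big)^2\le2\min\{2,\kappa_u\}\int\xi_u^2\,d(\Lambda_u+\bar\Lambda_u).$$
Use the Donsker–Varadhan inequality for $\Lambda_u$ and Jensen's inequality for $\bar\Lambda_u$. They bound the last integral by
$$4p(\kappa_u+2\log\Phi_u)\le4p(\kappa_u+2\Phi_u).$$

Put $\bar\kappa=\mathbb E_U\kappa_U$, so that $\|\sqrt{\bar\kappa}\|_p\le h$. The Cauchy–Schwarz inequality over $U$ gives, pointwise,
$$me^2\le8p\min\{2,\bar\kappa\}\,(\bar\kappa+4+2|\Psi|)\le Cp\big(\bar\kappa+\sqrt{\bar\kappa}\,|\Psi|\big).$$
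Taking $L_{p/2}$ norms and using (15),
$$m\|e\|_p^2\le Cp\big(h^2+h\|\Psi\|_p\big)\le C\big(ph+\sqrt{pm/n}\big)^2 .$$
Together with (14), this proves (3). ∎

### A.3 Proofs of Corollaries 2.3 and 2.4

Inequality (4) is (3) at $p=2$. To obtain (5), combine (4) with the identity $\mathbb E\,\mathrm{gen}^2=\mathbb EG^2+\sigma^2$, and take the better of the resulting bound and (12). Corollary 2.4 follows from Markov's inequality applied to $|G|^p$. ∎

### A.4 Proof of Theorem 3.1

Write $S=(Z_1,\dots,Z_n)$, and let $Z_0$ be a fresh example. Let $a(s,z)$ be the mean loss on $z$ after training on $s$, and put
$$d_i=a(S,Z_0)-a(S^{i\leftarrow Z_0},Z_0),$$
where $S^{i\leftarrow Z_0}$ has $Z_0$ in position $i$. Viewing $Z_0$ as the unselected entry of row $i$, we have $|d_i|\le2\,\mathrm{TV}(P_i,A_iP_i)\le\sqrt{2\kappa_i}$. Thus $\sum_i\mathbb Ed_i^2\le2nI_1$.

For $B\subseteq[n]$, let $r_B$ and $t_{i,B}$ be the Hoeffding components indexed by $B$ of $a(S,Z_0)$ and $a(S,Z_i)$, respectively. For $i\in B$, let $b_{i,B}$ be the component of $a(S,Z_0)$ indexed by $(B\setminus\{i\})\cup\{0\}$, with $Z_0$ renamed $Z_i$. With $k=|B|$, set
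$$W_B=\sum_{i\notin B}\|r_B-t_{i,B}\|_2^2+\sum_{i\in B}\Big(\|r_B\|_2^2+\|b_{i,B}-t_{i,B}\|_2^2+\frac{k-1}{n-k+1}\|b_{i,B}\|_2^2\Big).$$

The first three kinds of terms come from the components of $d_i$ that involve neither $Z_i$ nor $Z_0$, only $Z_i$ of the two, and only $Z_0$ of the two. For the fourth kind, consider a component of $a(S,Z_0)$ indexed by $B'\cup\{0\}$ with $|B'|=k-1$. It occurs in $d_i$ for the $k-1$ indices $i\in B'$, and it gives $b_{i,B}$ for $n-k+1$ pairs $(i,B)$. By orthogonality, $\sum_BW_B\le\sum_i\mathbb Ed_i^2$.

The component of $G$ indexed by $B$ satisfies
$$n\Pi_BG=\sum_{i\notin B}(r_B-t_{i,B})+\sum_{i\in B}\big(r_B+(b_{i,B}-t_{i,B})-b_{i,B}\big).$$
For $k\ge2$, the weighted Cauchy–Schwarz inequality gives
$$n^2\|\Pi_BG\|_2^2\le\Big(n+k+\frac{k(n-k+1)}{k-1}\Big)W_B=\Big(n+\frac{kn}{k-1}\Big)W_B\le3nW_B.$$
For $k=0$ the bound is $nW_B$. For $B=\{i\}$, we have $\|b_{i,B}\|_2^2=\operatorname{Var}(\mathbb E[a(S,Z_0)\mid Z_0])\le1/4$, so
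$$n^2\|\Pi_BG\|_2^2\le\Big(\sqrt{(n+1)W_B}+\tfrac12\Big)^2\le3nW_B+\tfrac34 .$$
Summing over $B$ yields $\mathbb EG^2\le6I_1+3/(4n)$. ∎

### A.5 Proof of Proposition 4.1

In the remaining proofs labels are signs, predictions lie in $[-1,1]$, and $\ell(\hat y,y)=(1-y\hat y)/2$.

Suppose that queries are answered by independent signs with means $\mu_J(x)\in[-\frac12,\frac12]$. The KL divergence between two such signs is at most their $\chi^2$ divergence, $(\mu-\mu')^2/(1-\mu'^2)$. By convexity,
$$\kappa_u\le\frac43\,\mathbb E_{J'}\sum_{x\text{ in rows }u}\big(\mu_J(x)-\mu_{J^u}(x)\big)^2,\tag{16}$$
where the expectation is over the independent copy $J'$ defining $J^u$.

Let an input $(x,\tau)$ be uniform on $\{\pm1\}^n\times[0,1]$, with an independent uniform label. Let $w\in\{\pm1\}^n$ be the vector of training labels. Let $\chi_S(\tau)$ be the label of the training example with tag $\tau$, or $0$ if there is none. The tags are almost surely distinct.

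The seed is a coin that chooses between two rules.

1. With probability $m/(2n)$, predict the constant $\frac12\prod_jw_j$.
2. Otherwise, answer queries by independent signs with mean
$$\mu(x,\tau)=\frac1{4\sqrt m}\sin\frac{\langle w,x\rangle}{\sqrt n}+\frac{\chi_S(\tau)}{4\sqrt n}.$$

Any prediction reveals the coin. Each information term is therefore the weighted average of its values under the two rules, and is unchanged by conditioning on the seed. Given the labels, losses and predictions determine each other.

**First rule.** The information in any subset is at most $\log2$. For a single row it equals $\frac12\log2$, since the two labels in that row differ with probability $1/2$. This gives $I_1\ge cm/n$. The expected gap is zero because $n\ge2$.

**Second rule.** The sine term has mean zero over $x$, so the expected gap is $1/(8\sqrt n)$. Hence $\mathbb EG\ge1/(16\sqrt n)$ overall.

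Resampling $m$ selectors changes $w$ by a vector of squared length at most $4m$. Each of the $2m$ summands in (16) thus has mean at most $\frac1{2n}+\frac1{8n}\le\frac1n$. Combining the two rules,
$$I_m\le\frac m{2n}+\frac{8m}{3n}\le\frac{4m}n .$$

It remains to bound $I(\tilde F;J_j\mid\tilde Z)$ from below under the second rule. Let $x_i$ be the sign vector of $\tilde Z_{i,0}$, and put
$$\Theta=\frac1{\sqrt n}\sum_i\tilde F_{i,0}\,x_{i,j}.$$
Given the labels, tags and selectors, the terms $\tilde F_{i,0}x_{i,j}$ are independent signs with mean $w_j\alpha/\sqrt n$, where
$$\alpha=\frac{\sqrt n\,\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})}{4\sqrt m}\in\Big[\frac1{10\sqrt m},\frac14\Big].$$
In particular, $\mathbb E\Theta^2\le2$.

Let $d=(\tilde Y_{j,0}-\tilde Y_{j,1})/2$ be half the difference of the labels in row $j$. Since $\varepsilon_j\,d\,w_j=d^2$, we have $\mathbb E[\varepsilon_j\,d\,\Theta]=\alpha/2$. The product $d\,\Theta$ is a function of $(\tilde F,\tilde Z)$. So Pinsker's inequality and the Cauchy–Schwarz inequality give
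$$I(\tilde F;J_j\mid\tilde Z)\ge\tfrac12\big\|\mathbb E[\varepsilon_j\mid\tilde F,\tilde Z]\big\|_2^2\ge\frac{\alpha^2}{16}\ge\frac cm .$$
The second rule has probability at least $1/2$, which completes the proof. ∎

### A.6 Proof of Proposition 4.2

With uniform labels, the constant predictor $+1$ has $\kappa_u=0$. Its gap is half an average of $n$ independent uniform signs. Such an average has $L_p$ norm at least $c\min\{1,\sqrt{p/n}\}$ (Hitczenko, 1993).

Next, take nonatomic inputs and labels equal to $+1$. Answer queries by independent signs, with mean $\theta=\frac12\min\{1,\eta/\sqrt m\}$ on training inputs and mean zero elsewhere. Then $G=\theta/2$, and (16) gives $\kappa_u\le\frac83m\theta^2\le\eta^2$. The better of these two examples proves the first claim.

For $m=1$ we use the following result (Nguyen-Cung and Nguyen, 2026b; see also Dewasurendra, 2026). For all $n$, $p\ge2$ and $\gamma\ge0$, there are a data distribution and a deterministic algorithm with loss $a(s,z)\in[0,1]$ such that:

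- replacing one training example changes $a(s,z)$ by at most $\gamma$;
- the generalization gap has $L_p$ norm at least $c\min\{1,p\gamma+\sqrt{p/n}\}$.

Take $\gamma=\eta/2$. Treat $z$ as an input with label $+1$, and answer by independent signs with mean $\frac12-a(S,z)$. Then $G$ is half the gap of the stable algorithm, and (16) gives $\kappa_i\le\frac83\gamma^2\le\eta^2$. ∎

### A.7 Proof of Proposition 4.3

Let inputs be uniform on $\{\pm1\}\times[0,1]$, with all labels $+1$. Given a sign $\zeta$, answer queries by independent signs, with mean $\zeta\theta$ on training inputs and $-\zeta\theta$ elsewhere. Then $\mathrm{gen}=\zeta\theta$.

Conditional mutual information is at most the expected KL divergence to any fixed reference law. We use the uniform law on the $2m$ predictions in the rows $u$. For known $\zeta$ and $J_u$, the divergence is at most $2m\theta^2$. If $\zeta$ is conditionally uniform, it is at most the $\chi^2$ divergence
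$$\frac{(1+\theta^2)^{2m}+(1-\theta^2)^{2m}}2-1\le\cosh(2m\theta^2)-1\le4m^2\theta^4 .$$

For (a), let $\zeta$ be the product of the first coordinates of the training inputs, so that $G=\zeta\theta$. With probability $1-2^{-t}$, one of the $t$ omitted rows contains two different first coordinates. In that case $\zeta$ is uniform given $(\tilde Z,J_u,J_w)$. The information is therefore at most $4m^2\theta^4+2^{1-t}m\theta^2$.

For (b), let $\zeta$ be an independent uniform seed. Then $I_m\le4m^2\theta^4$. ∎
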